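\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{times}
\usepackage{hyperref}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{definition}
\newtheorem{condition}{Condition}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\newcommand{\op}{\mathrm{op}}
\newcommand{\R}{\mathbb R}
\newcommand{\Ex}{\mathbb E}

\title{\textbf{When Is Spectral Transport a Power Law?\\
A Short Proof and a Correction for Renormalized Shell Dynamics}}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Generalized Resolution--Shell Dynamics (GRSD) explains neural scaling laws through the velocity at which error energy moves along the spectrum of the tangent kernel. The main theorem of Zhang (arXiv:2512.18209) asserts that four structural conditions force this velocity to be $v(\lambda,t)=c_0\lambda/t$.

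That assertion is false as stated, so it has no proof at full strength. We give an explicit gradient flow that meets all four conditions and has $v(\lambda,t)=2\lambda$. We then give a short proof of the part that survives. The renormalized velocity, defined by averaging the exact flux at fixed shell energies, obeys the power law $v(\lambda,t)=c(t)\lambda$. The proof consists of the product rule and one expectation, and it uses only the diagonal half of the fourth condition.

The corrected statement is sharp. Every smooth coefficient $c(t)$ occurs, and without the averaging the velocity need not be a power law. The factor $1/t$ is equivalent to a self--similarity identity that the four conditions do not imply.
\end{abstract}

\section{Introduction}

The loss of a large neural network often follows a power law in model size, data or compute \cite{kaplan}. Spectral accounts of this behavior start from the tangent kernel \cite{jacot}, whose eigenvalues are the rates at which components of the error decay. When features are learned the kernel moves, and error is transported along the spectrum as well as dissipated.

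The GRSD framework \cite{shell} describes this transport by grouping eigenvalues into logarithmic shells. It derives an energy balance in the moving eigenbasis, and obtains scaling laws from the ansatz $v(\lambda,t)=c_0\lambda/t$ for the transport velocity. A related separation of transport from dissipation appears in \cite[Section~10]{amir}. Zhang \cite[Theorem~1]{source} states that the ansatz follows from four conditions on the learning configuration. The argument combines a Gr\"onwall estimate for Jacobian blocks, a Taylor expansion under a spectral gap assumption, a continuum limit of a singular sum, and a covariance lemma for gradient flow. We know of no other proof and of no earlier counterexample.

This paper asks: \emph{what do the four conditions imply about the velocity, and how little is needed to prove it?} The answer separates the dependence on $\lambda$ from the dependence on $t$.

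The dependence on $\lambda$ comes from an exact identity. The energy flux is a quadratic form in the error. Averaging it over all errors with the same shell energies removes every off--diagonal term, and the resulting velocity equals the diagonal shell coupling. The fourth condition makes that coupling linear in $\lambda$. None of the four steps listed above is needed.

The claimed dependence on $t$ is incorrect. A one--line model satisfies all the hypotheses and has $v=2\lambda$. This holds whether $v$ means flux divided by energy, as in the statement in \cite{source}, or eigenvalue drift, as in the proof there. We therefore prove a corrected theorem, and identify exactly the extra hypothesis that yields $1/t$.

Our tools are classical. The flux formula is a form of the Daleckii--Krein formula for the derivative of a matrix function, with its usual proof by polynomials \cite[Section~V.3]{bhatia}. Averaging at fixed macroscopic variables is Zwanzig's projection \cite{zwanzig}, and our variance estimate follows the Hilbert space average method \cite{bartsch}. Kernels that change only in overall scale were studied in \cite{atanasov}. The explicit counterexample uses the Gaussian isoperimetric function, familiar from \cite{bobkov}. Every proof is given in full.

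Section~\ref{sec:grsd} defines the flux and the velocity. Section~\ref{sec:main} states the conditions and the corrected theorem. Section~\ref{sec:examples} presents the counterexamples. Section~\ref{sec:interp} locates the error in the original argument, and Section~\ref{sec:discussion} discusses limitations. Proofs are collected in Appendix~\ref{app:proofs}.

\section{Generalized Resolution--Shell Dynamics}
\label{sec:grsd}

\subsection{Shells, energies and couplings}

Let $f$ be a $C^2$ map from an open subset of $\R^N$ to a real Hilbert space, with Jacobian $J$. For a target $y$, write $r=f(\theta)-y$ for the error and $\mathcal L=\frac12\|r\|^2$ for the loss. A \emph{learning configuration} consists of $f$, $y$ and a solution of the gradient flow $\dot\theta=-J^*r$ on $[0,T]$. By the chain rule,
\[
\dot r=-Mr,\qquad M:=JJ^*.
\]

At each time choose orthonormal eigenvectors $\phi_u$ of $M$, with eigenvalues $\mu_u$, that span its range. If $r$ has a nonzero component in $\ker M$, add the unit vector along that component and call it the \emph{null mode}. No regularity in time is required of these choices. Put
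\[
g_u:=\langle r,\phi_u\rangle,\qquad
\Omega_{uw}:=\langle\phi_u,\dot M\phi_w\rangle,
\]
so that $r=\sum_u g_u\phi_u$, a sum of at most $N+1$ terms.

The shell $B_i=[e^{(i-1/2)h},e^{(i+1/2)h})$ has logarithmic width $h$ and center $\lambda_i=e^{ih}$. Let $n_i$ be the number of modes in it. For a nonempty shell, the energy and the diagonal coupling are
\[
E_i:=\frac12\sum_{\mu_u\in B_i}g_u^2,\qquad
\widehat\Omega_{ii}:=\frac1{n_i}\sum_{\mu_u\in B_i}\Omega_{uu}.
\]
The second formula is the shell average used in \cite[Figure~1 and Appendix~A.3]{source}. For $i\ne j$, the coupling $\widehat\Omega_{ij}$ is a mean or mean square of the entries $\Omega_{uw}$ joining $B_i$ to $B_j$. That choice will not matter: our theorem makes no assumption on these entries, and they vanish in our examples.

\subsection{Flux and renormalized velocity}
\label{sec:velocity}

GRSD introduces the flux $\mathcal J$ of the energy density $\varepsilon$ through the balance law
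\begin{equation}
\label{eq:balance}
\partial_t\varepsilon+\partial_\lambda\mathcal J=-2\lambda\varepsilon,
\end{equation}
and sets $v=\mathcal J/\varepsilon$ \cite{source}. The dissipation term is the one specified in \cite{shell}. This law determines the flux exactly. Let $\nu_{uw}$ be the uniform probability measure on the segment between $\mu_u$ and $\mu_w$, a point mass if they coincide, and define
\begin{equation}
\label{eq:measures}
\mathsf E_t:=\frac12\sum_u g_u^2\,\delta_{\mu_u},\qquad
\mathsf F_t:=\frac12\sum_{u,w}g_ug_w\,\Omega_{uw}\,\nu_{uw}.
\end{equation}

\begin{lemma}[Exact balance law]
\label{lem:balance}
The pair $(\mathsf E_t,\mathsf F_t)$ solves \eqref{eq:balance} weakly: for every $\psi\in C^1(\R)$,
\begin{equation}
\label{eq:weak}
\frac{d}{dt}\int\psi\,d\mathsf E_t
=\int\psi'\,d\mathsf F_t-\int2\lambda\psi\,d\mathsf E_t .
\end{equation}
No other compactly supported finite signed measure can replace $\mathsf F_t$.
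\end{lemma}

The terms of $\mathsf F_t$ with $u\ne w$ are the exchanges between modes computed in \cite{shell}. The terms with $u=w$ account for the energy carried by moving eigenvalues.

Write $F_i:=\mathsf F_t(B_i)$. The densities of energy and flux on the shell are $E_i/|B_i|$ and $F_i/|B_i|$. Their ratio is the \emph{pathwise velocity}
\[
v_i^{\mathrm{path}}:=F_i/E_i .
\]
Velocities are considered only on shells with $E_i>0$.

The number $F_i$ depends on the individual amplitudes $g_u$, whereas a closed shell description retains only the energies. Keep $M$ and $\dot M$ fixed, and replace the component of $r$ in each shell by an independent uniform random vector of the same length in that shell's eigenspace. The null mode receives an independent random sign. Let $\tilde g_u$ be the new amplitudes, and let $\widetilde F_i$ be the value that \eqref{eq:measures} then gives to $F_i$. The \emph{renormalized velocity} is
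\begin{equation}
\label{eq:velocity}
v_i:=\Ex[\widetilde F_i]/E_i .
\end{equation}

The paper \cite{source} gives no microscopic formula for its renormalized flux, so \eqref{eq:velocity} is our formalization. It agrees with any exact closure. Indeed, if for given $M$ and $\dot M$ the flux depends on the error only through the shell energies, then $\widetilde F_i=F_i$ and $v_i=v_i^{\mathrm{path}}$. Remark~\ref{rem:drift} shows that it also agrees with the velocity used in the proof in \cite{source}.

\section{Sufficient Conditions for a Power--Law Velocity}
\label{sec:main}

\subsection{The conditions and the original claim}

Fix times $0<t_0<T$ and a spectral window $W=[\lambda_-,\lambda_+]$ with $0<\lambda_-<\lambda_+$. Split the parameters into blocks, so that $J=(J^{(1)},\dots,J^{(L)})$. The hypotheses of \cite{source} concern a family of configurations in which the model size grows and $h\to0$. All limits below are taken along this family.

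\begin{condition}[Banded evolution]
\label{c1}
For a fixed $K$, each $\dot J^{(l)}(t)$ lies in the span of the blocks $J^{(l')}(t)$ with $|l-l'|\le K$.
\end{condition}

\begin{condition}[Initial incoherence]
\label{c2}
For a summable sequence $(\varepsilon_k)_{k\ge1}$, one has $\|J^{(l)}(0)^*J^{(l')}(0)\|_\op\le\varepsilon_{|l-l'|}$ whenever $l\ne l'$.
\end{condition}

\begin{condition}[Controlled path]
\label{c3}
One has $\|J\|_\op+\|\dot J\|_\op\le C_J$ on $[0,T]$. On $W$, the eigenspaces do not reorganize abruptly, and the quadratic shell statistics are bounded, Lipschitz in $\log\lambda$, and concentrated about their means.
\end{condition}

\begin{condition}[Log--shift invariance]
\label{c4}
For shells meeting $W$,
\begin{align}
\widehat\Omega_{ij}(t)&=\mathcal K_h((j-i)h)+\mathrm{err}_{ij}\qquad(i\ne j),\notag\\
\widehat\Omega_{ii}(t)&=c(t)\lambda_i+\mathrm{err}_{ii},\label{eq:diag}
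\end{align}
where the error terms tend to zero.
\end{condition}

In \cite{source} the coefficient is written $c$ in Condition~4 and $c(t)$ in Appendix~A.3. We allow it to depend on time. It is constant in both of our explicit counterexamples, so they apply under either reading.

Let $v(\lambda,t)$ denote the limit of the velocity of the shell containing $\lambda$. Theorem~1 of \cite{source} claims that Conditions~\ref{c1}--\ref{c4} imply
\begin{equation}
\label{eq:claim}
v(\lambda,t)=\frac{c_0}{t}\,\lambda\qquad\text{on }W\times[t_0,T]
\end{equation}
for a constant $c_0$. It also assumes that transfers within a shell are antisymmetric. This is automatic, since the transfer coefficients $\Omega_{uw}/(\mu_w-\mu_u)$ change sign when $u$ and $w$ are exchanged. The restatement in Appendix~A.2 of that paper has the weaker conclusion that $v$ is a power of $\lambda$ times a function of $t$.

\subsection{Main theorem}

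\begin{theorem}[Power law for the renormalized velocity]
\label{thm:main}
In every learning configuration, at every time and on every shell of positive energy,
\begin{equation}
\label{eq:identity}
v_i=\widehat\Omega_{ii}.
\end{equation}
If the diagonal relation \eqref{eq:diag} holds on $[t_0,T]$, then the following statements hold.
\begin{enumerate}
\item[(a)] One has $v_i(t)=c(t)\lambda_i+\mathrm{err}_{ii}$. Hence the limiting velocity exists and
\[
v(\lambda,t)=c(t)\,\lambda\qquad\text{on }W\times[t_0,T].
\]
\item[(b)] The form \eqref{eq:claim} holds if and only if
\begin{equation}
\label{eq:selfsimilar}
v(a\lambda,t/a)=a^2v(\lambda,t)
\end{equation}
whenever both arguments lie in $W\times[t_0,T]$. In that case $c_0=t_0\,v(\lambda,t_0)/\lambda$.
\end{enumerate}
\end{theorem}

\begin{remark}[Eigenvalue drift]
\label{rem:drift}
If $\mu_u$ is simple, differentiating $\mu_u=\langle\phi_u,M\phi_u\rangle$ along a differentiable choice of unit eigenvector gives the Hellmann--Feynman formula $\dot\mu_u=\Omega_{uu}$. By \eqref{eq:identity}, $v_i$ is then the shell mean of the eigenvalue drift, which is the quantity called $v$ in \cite[Lemma~1]{source}.
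\end{remark}

The next estimate is not needed for Theorem~\ref{thm:main}. It shows that the mean in \eqref{eq:velocity} is also the typical value when the energy per mode is small.

\begin{proposition}[Concentration of the flux]
\label{prop:variance}
If $\|J\|_\op+\|\dot J\|_\op\le C_J$, then
\[
\Ex\bigl(\widetilde F_i-v_iE_i\bigr)^2\le C_J^4\,\mathcal L\,\max_{j:\,n_j>0}\frac{E_j}{n_j}.
\]
\end{proposition}

\subsection{Proof overview}

Lemma~\ref{lem:balance} is the product rule applied to $\langle r,M^kr\rangle$. In the mean of \eqref{eq:measures}, sign symmetry removes the terms with $u\ne w$, and the remaining terms of a shell receive equal weights. This gives \eqref{eq:identity}, and (a) follows by substitution. For (b), the identity \eqref{eq:selfsimilar} says that $t\,c(t)$ is constant. The complete argument is in Appendices~\ref{app:lemma} and~\ref{app:main}.

\section{Configurations That Delimit the Theorem}
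\label{sec:examples}

\subsection{The conditions do not determine the time dependence}
\label{sec:explicit}

Let $\varphi$ and $\Phi$ be the standard normal density and distribution function, and let $I=\varphi\circ\Phi^{-1}$ on $(0,1)$. From $\varphi'(x)=-x\varphi(x)$ we get $I'=-\Phi^{-1}$ and $II''=-1$. Consider the model
\begin{equation}
\label{eq:model}
f(\theta)=\bigl(I(\theta_1),\dots,I(\theta_N)\bigr),\qquad y=0.
\end{equation}
Its gradient flow is $\dot\theta_u=-I(\theta_u)I'(\theta_u)$, with global solution $\theta_u(t)=\Phi\bigl(e^t\Phi^{-1}(\theta_u(0))\bigr)$. The Jacobian is diagonal with entries $I'(\theta_u)$, and
\[
\frac{d}{dt}I'(\theta_u)=-I''(\theta_u)I(\theta_u)I'(\theta_u)=I'(\theta_u).
\]
Thus $\dot J=J$ and $\dot M=2M$ for every size and every initialization. The eigenvectors are fixed, each eigenvalue obeys $\dot\mu_u=2\mu_u$, and $\mathsf F_t=2\lambda\,\mathsf E_t$ exactly. The velocity is $2\lambda$, which is not of the form \eqref{eq:claim}. The following theorem confirms the hypotheses for this model and extends the example to arbitrary coefficients.

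\begin{theorem}[Every coefficient occurs]
\label{thm:realize}
For every smooth $c:[0,T]\to\R$ there is a family of smooth learning configurations satisfying Conditions~\ref{c1}--\ref{c4} on $[0,T]$, with $K=0$, $\varepsilon_k=0$ and $\mathcal K_h=0$, whose eigenvalue drift, pathwise velocity and renormalized velocity all have the limit $c(t)\lambda$ on $W$. For $c\equiv2$ one may use the model \eqref{eq:model}. In particular, Theorem~1 of \cite{source} is false as stated.
\end{theorem}

The proof, in Appendix~\ref{app:realize}, prescribes the eigenvalue paths and reads off the model from the resulting trajectory.

\subsection{The pathwise velocity need not be a power law}

The coupling $\widehat\Omega_{ii}$ gives equal weight to the modes of a shell, while the pathwise flux weights them by their energies. The two can differ when modes with different drifts share a shell.

\begin{proposition}[The averaging cannot be omitted]
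\label{prop:path}
There is a family satisfying Conditions~\ref{c1}--\ref{c4} with $c\equiv1$ for which
\[
v(\lambda,t)=\lambda,\qquad
v^{\mathrm{path}}(\lambda,t)=\lambda\bigl(1+\tanh(\lambda t)\bigr).
\]
For no $t>0$ is the second function a power law in $\lambda$ on $W$.
\end{proposition}

The model is the direct sum of \eqref{eq:model} and its linearization at initialization. Appendix~\ref{app:path} gives the computation.

\section{Interpretation of the Conditions}
\label{sec:interp}

\subsection{What gradient--flow covariance provides}

The factor $1/t$ enters \cite{source} through its Lemma~1, which asserts \eqref{eq:selfsimilar} for gradient flow in general. Multiplying the loss by $a$ replaces an eigenvalue path $\mu(t)$ by $a\mu(at)$. If $v^{(a)}$ is the drift field of the rescaled problem, it follows that
\begin{equation}
\label{eq:covariance}
v^{(a)}(a\lambda,t/a)=a^2v(\lambda,t).
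\end{equation}
This relates two different configurations. Step~3 of the proof of that lemma passes to \eqref{eq:selfsimilar} by identifying $v^{(a)}$ with $v$. For the model \eqref{eq:model} we have $v=2\lambda$ and $v^{(a)}=2a\lambda$, so \eqref{eq:covariance} holds and \eqref{eq:selfsimilar} fails.

If \eqref{eq:selfsimilar} is added as a hypothesis, Theorem~\ref{thm:main} gives the full conclusion \eqref{eq:claim}. It also supplies a factor $t_0$ that is missing from the formula for $c_0$ in \cite{source}. By part (b), however, this hypothesis is equivalent to the time law that it produces.

\subsection{Where the power law comes from}

By \eqref{eq:identity}, the diagonal relation \eqref{eq:diag} is necessary as well as sufficient for $v_i-c(t)\lambda_i$ to tend to zero. Conditions~\ref{c1} and~\ref{c2} and the off--diagonal half of Condition~\ref{c4} play no part. The norm bound in Condition~\ref{c3} serves only to control fluctuations. If $c$ is read as a constant, the renormalized velocity is independent of time, and \eqref{eq:claim} holds only when $c=0$.

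\section{Discussion and Limitations}
\label{sec:discussion}

Theorem~\ref{thm:main} uses fewer hypotheses than the original claim and rests on an identity that holds at every finite size. It leaves $c(t)$ free, and it concerns the renormalized velocity. Theorem~\ref{thm:realize} and Proposition~\ref{prop:path} show that the four conditions cannot remove either restriction.

Our examples are constructed models. They settle what the conditions imply, and say nothing about how well $c_0\lambda/t$ fits networks used in practice. Results that take this law as an assumption, as in \cite{shell}, are not contradicted. Theorem~\ref{thm:realize} in fact realizes it on $[t_0,T]$ for every $c_0$.

Two questions remain open. One is which architectures produce the self--similarity \eqref{eq:selfsimilar}. The other is when training keeps the error typical within its shells, so that the pathwise and renormalized velocities agree.

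\appendix
\section{Technical proofs}
\label{app:proofs}

\subsection{Proof of Lemma~\ref{lem:balance}}
\label{app:lemma}

For $\psi(\lambda)=\lambda^k$ we have $\int\psi\,d\mathsf E_t=\frac12\langle r,M^kr\rangle$. The product rule and $\dot r=-Mr$ give
\[
\frac{d}{dt}\,\frac12\langle r,M^kr\rangle
=-\langle r,M^{k+1}r\rangle
+\frac12\sum_{u,w}g_ug_w\Omega_{uw}\sum_{p=0}^{k-1}\mu_u^p\mu_w^{k-1-p}.
\]
The first term is $-\int2\lambda\psi\,d\mathsf E_t$. The inner sum is the divided difference of $\psi$ at $\mu_u$ and $\mu_w$, which equals $\int\psi'\,d\nu_{uw}$. This proves \eqref{eq:weak} for polynomials.

For $t\in[0,T]$ the measures in \eqref{eq:measures} have uniformly bounded total variation and are supported in one compact interval. Approximate a general $\psi$ by polynomials in the $C^1$ norm on that interval. Both $\int\psi\,d\mathsf E_t$ and the right side of \eqref{eq:weak} are then approximated uniformly in $t$, so the identity passes to the limit. Uniqueness holds because $\psi'$ ranges over all continuous functions.
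\qed

\subsection{Proof of Theorem~\ref{thm:main}}
\label{app:main}

\paragraph{Step I: Averaging the flux.}
The law of $(\tilde g_u)$ is invariant under changing the sign of one amplitude and under permuting the amplitudes of a shell. Hence $\Ex[\tilde g_u\tilde g_w]=0$ for $u\ne w$, and $\Ex[\tilde g_u^2]=2E_i/n_i$ for $\mu_u\in B_i$. Since $\nu_{uu}=\delta_{\mu_u}$,
\[
\Ex[\widetilde F_i]
=\frac12\sum_{\mu_u\in B_i}\frac{2E_i}{n_i}\,\Omega_{uu}
=E_i\,\widehat\Omega_{ii}.
\]
This is \eqref{eq:identity}. Substituting \eqref{eq:diag} gives (a), because the center of the shell containing $\lambda$ tends to $\lambda$ as $h\to0$.

\paragraph{Step II: The time dependence.}
By (a), the identity \eqref{eq:selfsimilar} reads $(t/a)\,c(t/a)=t\,c(t)$. It holds if $c(t)=c_0/t$. Conversely, take $\lambda$ in the interior of $W$ and let $a$ range near $1$. The identity makes $t\,c(t)$ locally constant on $[t_0,T]$, and therefore equal to $t_0c(t_0)$ throughout.
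\qed

\subsection{Proof of Proposition~\ref{prop:variance}}

In this proof the null mode, if present, is an additional group of dimension one, indexed along with the nonempty shells. Write the random error as $\sum_j\sqrt{2E_j}\,x_j$ with independent uniform unit vectors $x_j$. Let $A$ be the symmetric matrix with entries $A_{uw}=\Omega_{uw}\nu_{uw}(B_i)$, and let $A^{jk}$ be its blocks. Then
\[
\widetilde F_i=\sum_jE_j\langle x_j,A^{jj}x_j\rangle
+2\sum_{j<k}\sqrt{E_jE_k}\,\langle x_j,A^{jk}x_k\rangle .
\]
The summands are uncorrelated, by independence and the symmetries $x_j\mapsto-x_j$. For $x$ uniform on the unit sphere of $\R^d$ and $S$ symmetric, the standard moment formulas are
\[
\Ex[xx^*]=\frac{\mathrm{Id}}d,\qquad
\Ex\langle x,Sx\rangle^2=\frac{(\operatorname{tr}S)^2+2\|S\|_F^2}{d(d+2)}.
\]
They give $\operatorname{Var}\langle x_j,A^{jj}x_j\rangle\le2\|A^{jj}\|_F^2/n_j^2$ and, for $j\ne k$, $\operatorname{Var}\langle x_j,A^{jk}x_k\rangle=\|A^{jk}\|_F^2/(n_jn_k)$. Setting $\sigma_u=E_j/n_j$ for $u$ in group $j$, we obtain
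\[
\operatorname{Var}\widetilde F_i\le2\sum_{u,w}\sigma_u\sigma_wA_{uw}^2 .
\]

Let $\sigma_*$ be the maximum in the statement, which omits the null mode. The diagonal entry of $A$ at the null mode is zero, since $0\notin B_i$. Every nonzero term therefore has $\min(\sigma_u,\sigma_w)\le\sigma_*$, and so $\sigma_u\sigma_w\le\sigma_*(\sigma_u+\sigma_w)$. Moreover $\sum_u\sigma_u=\mathcal L$, and $\sum_wA_{uw}^2\le\sum_w\Omega_{uw}^2\le\|\dot M\|_\op^2$ by Bessel's inequality. Hence
\[
\operatorname{Var}\widetilde F_i\le4\sigma_*\mathcal L\,\|\dot M\|_\op^2 .
\]
Finally, $\|\dot M\|_\op\le2\|J\|_\op\|\dot J\|_\op\le C_J^2/2$.
\qed

\subsection{Proof of Theorem~\ref{thm:realize}}
\label{app:realize}

\paragraph{Step I: The spectrum.}
Extend $c$ smoothly to $\R$, and put
\[
C(t):=\int_0^tc(s)\,ds,\qquad
R:=1+\max_{\lambda\in W}|\log\lambda|+\max_{t\in[0,T]}|C(t)|.
\]
For $h\le1$ and an integer $m\ge1$, let $s_u$ run through $(h/m)\mathbb Z\cap[-R,R]$, and set $\mu_u(t):=e^{s_u+C(t)}$. At every $t\in[0,T]$, each shell meeting $W$ contains exactly $m$ of these numbers. The family is obtained by letting $m\to\infty$ and $h\to0$.

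\paragraph{Step II: The model.}
Define
\[
g_u(t):=\exp\Bigl(-\int_0^t\mu_u(s)\,ds\Bigr),\qquad
\vartheta_u(t):=-\int_0^t\sqrt{\mu_u(s)}\,g_u(s)\,ds .
\]
Since $\dot\vartheta_u<0$, the map $\vartheta_u$ is a diffeomorphism of $\R$ onto an open interval. On that interval let $f_u:=g_u\circ\vartheta_u^{-1}$. Then
\[
f_u'(\vartheta_u)=\frac{\dot g_u}{\dot\vartheta_u}=\sqrt{\mu_u},\qquad
\dot\vartheta_u=-f_u'(\vartheta_u)\,f_u(\vartheta_u).
\]
Thus $\vartheta$ is a gradient flow for $f(\theta)=(f_u(\theta_u))_u$ and $y=0$. Along it,
\[
J=\operatorname{diag}(\sqrt{\mu_u}),\qquad
\dot J=\tfrac12c(t)J,\qquad
\dot M=c(t)M .
\]
For $c\equiv2$, the model \eqref{eq:model} started at $\theta_u(0)=\Phi(-e^{s_u/2})$ has the same Jacobian path, by Section~\ref{sec:explicit}. Its amplitudes are
\begin{equation}
\label{eq:amplitude}
g_u(t)=(2\pi)^{-1/2}e^{-\mu_u(t)/2}.
\end{equation}
The remaining steps apply to both constructions.

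\paragraph{Step III: The conditions.}
Take any partition of the parameters into blocks. Condition~\ref{c1} holds with $K=0$ because $\dot J^{(l)}=\frac12c(t)J^{(l)}$. Condition~\ref{c2} holds with $\varepsilon_k=0$ because the columns of $J$ are orthogonal.

For Condition~\ref{c3}, we have $\|J\|_\op+\|\dot J\|_\op\le e^R\bigl(1+\frac12\max_{[0,T]}|c|\bigr)$, independently of $m$ and $h$. The eigenvectors are the fixed coordinate vectors, and $\Omega_{uw}=0$ for $u\ne w$. Both $\Omega_{uu}$ and $g_u$ are smooth functions of $(\log\mu_u,t)$ that do not depend on $m$ or $h$. Passing from $B_i$ to $B_j$ translates the $m$ values of $\log\mu_u$ by $(j-i)h$. Shell averages of these quantities and of their products are therefore uniformly bounded and Lipschitz in $\log\lambda$. The construction is deterministic, so concentration is trivial.

For Condition~\ref{c4}, the off--diagonal couplings vanish. Also $\Omega_{uu}=c(t)\mu_u$, and $|\mu_u-\lambda_i|\le h\lambda_i$ for $\mu_u\in B_i$. Hence $|\mathrm{err}_{ii}|\le h|c(t)|\lambda_i\to0$. All transfers within shells are zero, and in particular antisymmetric.

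\paragraph{Step IV: The velocities.}
The drift is $\dot\mu_u=c(t)\mu_u$. Since $\Omega$ is diagonal, $v_i^{\mathrm{path}}$ and $v_i$ are both convex combinations of the numbers $c(t)\mu_u$ with $\mu_u\in B_i$. All three velocities therefore have the limit $c(t)\lambda$. For $c\equiv2$, the claim \eqref{eq:claim} would require $c_0=2t$ for all $t\in[t_0,T]$, which is impossible.
\qed

\subsection{Proof of Proposition~\ref{prop:path}}
\label{app:path}

Start with the model \eqref{eq:model}, initialized at $\theta_u^0=\Phi(-e^{s_u/2})$ on the grid of Appendix~\ref{app:realize} for $c\equiv2$. For each $u$ add a parameter $\xi_u$, initialized at zero, and an output
\[
I(\theta_u^0)+I'(\theta_u^0)\,\xi_u
\]
with target zero. The Jacobian remains diagonal, and there are now two kinds of modes. By \eqref{eq:amplitude}, a mode with current eigenvalue $\mu$ has
\[
\begin{array}{lll}
\Omega_{uu}=2\mu, & g_u^2=e^{-\mu}/(2\pi) & \text{if it is an original mode},\\[2pt]
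\Omega_{uu}=0, & g_u^2=e^{-\mu-2\mu t}/(2\pi) & \text{if it is an added mode}.
\end{array}
\]
Each shell meeting $W$ contains exactly $m$ modes of each kind.

Choose blocks that do not mix the two kinds. Each $\dot J^{(l)}$ is then $J^{(l)}$ or $0$, which gives Condition~\ref{c1}. Orthogonality of the columns gives Condition~\ref{c2}. The verification of Condition~\ref{c3} in Appendix~\ref{app:realize} applies to each kind separately, and every shell average is the mean of the two separate averages. The off--diagonal couplings vanish and $\widehat\Omega_{ii}=\lambda_i+O(h)$. Thus Condition~\ref{c4} holds with $c\equiv1$, and $v=\lambda$ by Theorem~\ref{thm:main}.

On the other hand, uniformly on the window,
\[
F_i=\frac{m}{4\pi}\bigl(2\lambda_ie^{-\lambda_i}+O(h)\bigr),\qquad
E_i=\frac{m}{4\pi}\bigl(e^{-\lambda_i}(1+e^{-2\lambda_it})+O(h)\bigr).
\]
Their ratio tends to $2\lambda/(1+e^{-2\lambda t})=\lambda(1+\tanh(\lambda t))$.

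Suppose that $1+\tanh(\lambda t)=\beta\lambda^p$ on $W$ for some $t>0$. By analyticity the equality holds for all $\lambda>0$. The left side tends to $1$ as $\lambda\to0$ and to $2$ as $\lambda\to\infty$, which no function $\beta\lambda^p$ does.
\qed

\end{document}
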